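# What Graph Characteristics Guarantee for Node Classification: Label Informativeness and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

*Label informativeness* (LI) measures the dependence between the labels at the two ends of an edge. It has been observed to track the performance of graph neural networks (GNNs), but explanations of such observations usually assume a random graph model. We determine what edge statistics guarantee on *arbitrary* graphs. The class adjacency matrix is fixed, an adversary chooses the graph and its labels, and a random fraction of the labels is revealed. We find the exact minimax risk in the large-degree limit, for cross-entropy and for every bounded loss. One message-passing layer is guaranteed to explain exactly a fraction LI of the label entropy. Two layers guarantee a generally larger fraction, the *guaranteed informativeness*, which is the average of LI and normalized Wyner common information. No classifier of any kind guarantees more. For a 50% training split, we also determine the guarantee within a factor of 5.1 at every degree and for every number of classes. Finally, we construct a single GNN that is nearly minimax optimal on each individual graph of large average degree, even against classifiers that know the graph and its multi-hop label statistics.

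## 1 Introduction

Node classification datasets are often summarized by a few numbers describing how edges connect classes. Platonov et al. [16] proposed a list of desirable properties for homophily measures, and Mironov and Prokhorenkova [15] constructed a measure having all of them. However, homophily does not decide whether a graph is useful for prediction. For that purpose, [16] introduced *label informativeness* (LI) and found in experiments that it is a much better indicator of GNN accuracy.

What does a value of LI promise about the dataset on which it was computed? Theory for heterophilous graphs usually assumes that neighbor labels are drawn independently, as in a stochastic block model [2, 3, 14, 18, 26]. Under this assumption, any difference between the neighbor distributions of two classes separates them perfectly once degrees are large. On a general graph, the neighbors may be completely redundant. Bounds for general graphs [10, 11] are stated in terms of the number of inter-class edges, so they say little under heterophily.

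We answer the question without a generative model, for all characteristics computed from the class adjacency matrix at once. We first show that LI is the exact worst-case guarantee of one-layer GNNs.

Then, we find the guarantee of unrestricted classifiers. It comes from a trade-off. If the neighbors of a node are close to independent given its label, then together they predict that label well. If they are redundant, then they predict *each other*, and a second layer can use this. We compute the best compromise available to an adversary and show that two layers attain the resulting bound. Further depth, positional encodings, global attention, and unlimited computation cannot improve it.

We also address two limitations noted in [16]: LI ignores node features, and it treats edges one at a time. Our formula extends to class-conditional features. For statistics of whole neighborhoods, we prove that message passing is minimax optimal graph by graph.

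In summary, we give LI an exact meaning on arbitrary graphs, identify the characteristic that replaces it beyond one layer, and prove that simple GNNs extract everything these statistics can guarantee.

## 2 Guarantees for node classification

Let $G=(V,E)$ be a finite simple undirected graph without isolated nodes, with labels $y_v\in\{1,\dots,C\}$. We write $N(v)$ for the neighbors of $v$, $d(v)$ for its degree, and $\bar d$ for the average degree. Let $\pi(v)=d(v)/2|E|$. Then
$$\sum_v \frac{\pi(v)}{d(v)}=\frac1{\bar d},\qquad \sum_v \frac{\pi(v)}{\sqrt{d(v)}}\le\frac1{\sqrt{\bar d}}. \tag{1}$$

The normalized *class adjacency matrix* $P$ is the law of $(y_\xi,y_\eta)$, where $(\xi,\eta)$ is a uniformly random ordered edge. It is symmetric and rational. Throughout, $(X,Y)\sim P$, the marginal of $P$ is $p$, and $H=H(p)>0$ is its entropy in nats. In this notation, $\mathrm{LI}=I(X;Y)/H$. We denote the probability simplex in $\mathbb R^C$ by $\Delta$ and its vertices by $e_i$.

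### 2.1 Minimax risk

**Losses** For *cross-entropy*, a prediction is $a\in\Delta$ and $\ell(a,i)=-\log a_i$. For a *bounded loss*, we identify a prediction with its vector of losses. Thus $a$ ranges over a compact convex set $\mathcal A\subseteq[0,1]^C$, and $\ell(a,i)=a_i$. Convex combinations correspond to randomized predictions. *Classification error* is the case $\mathcal A=\{\mathbf 1-q:q\in\Delta\}$. For either kind of loss, let
$$\varphi(\mu)=\min_a\sum_i\mu_i\,\ell(a,i),\qquad \mu\in\Delta .$$
This is $H(\mu)$ for cross-entropy and $1-\max_i\mu_i$ for classification error.

**Classifiers** Each node joins the training set $S$ independently with probability $t\in(0,1)$. A *classifier* $f$ is any map, possibly randomized, from $(G,S,y|_S)$ to predictions $(f_v)_{v\in V}$. Its *risk* is
$$R(f;G,y)=\sum_v\pi(v)\,\mathbb E\big[\ell(f_v,y_v)\mid v\notin S\big]. \tag{2}$$
Nodes are weighted by degree, as they are in LI and adjusted homophily.

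In an *$L$-layer GNN*, the initial state of $v$ is $y_v$ if $v\in S$ and a blank otherwise. Each layer computes a new state from the node's own state and the multiset of its neighbors' states. The last state is the prediction.

**Definition 1.** The *minimax risk* is
$$R^*(P,d,t)=\inf_f\ \sup_{G,y}\ R(f;G,y),$$
where the supremum is over labeled graphs with class adjacency matrix $P$ and minimum degree at least $d$. Restricting $f$ to $L$-layer GNNs gives $R_L^*(P,d,t)$. For cross-entropy, the *guaranteed fractions of explained entropy* are $g=1-R^*/H$ and $g_L=1-R_L^*/H$.

### 2.2 What label informativeness guarantees

Let $\Phi_1(P)=\mathbb E\,\varphi(\mathrm{law}(X\mid Y))$. For cross-entropy, this equals $(1-\mathrm{LI})H$. The following is proved in Appendix B.

**Proposition 1.**

(a) We have $R_1^*(P,d,t)\to\Phi_1(P)$ as $d\to\infty$. In particular, $g_1\to\mathrm{LI}$.

(b) Suppose instead that nodes have equal weights in (2), and that we fix the law $P^\circ$ of the labels of a uniform node and its uniform neighbor. Then the minimax risk over all classifiers tends to $\Phi_1(P^\circ)$.

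Thus, both ways of sampling an edge suggested in [16] lead to exact guarantees. The hard instances in (b) need very unequal degrees. On regular graphs, the two weightings coincide, and more can be guaranteed.

## 3 Guaranteed informativeness

### 3.1 Definition and main result

**Definition 2.** For $\lambda\ge1$, let
$$\mathrm{GI}_\lambda=\frac1{2H}\min_W\big[I(X;W)+I(Y;W)+\lambda\, I(X;Y\mid W)\big],$$
where $W$ is a finite-valued random variable jointly distributed with $(X,Y)$. *Guaranteed informativeness* $\mathrm{GI}$ is the same minimum restricted to those $W$ with $I(X;Y\mid W)=0$.

Wyner's common information $\mathrm{CI}(X;Y)$ is the minimum of $I(X,Y;W)$ under the same restriction [25]. For finite $\lambda$, our definition is a Lagrangian form of its relaxation [21, 25]. The basic properties of GI are proved in Appendix C.1.

**Proposition 2.**

(a) We have $\mathrm{GI}_2=\mathrm{LI}$ and $\mathrm{GI}_\lambda\uparrow\mathrm{GI}$ as $\lambda\to\infty$. Moreover,
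$$\mathrm{LI}\ \le\ \mathrm{GI}=\frac{I(X;Y)+\mathrm{CI}(X;Y)}{2H}\ \le\ \frac{1+\mathrm{LI}}2 .$$

(b) Let $h_{adj}=(\operatorname{tr}P-\sum_ip_i^2)/(1-\sum_ip_i^2)$ be adjusted homophily. Then
$$H\cdot\mathrm{GI}\ \ge\ \tfrac12\sum_{i,j}|P_{ij}-p_ip_j|\ \ge\ |h_{adj}|\Big(1-\sum_ip_i^2\Big).$$

(c) If $\delta\in[0,1]$ and $P_{ij}\ge(1-\delta)p_ip_j$ for all $i,j$, then $\mathrm{GI}\le\delta$.

By (a), $\mathrm{GI}=1$ exactly when $\mathrm{LI}=1$. By (c), $\mathrm{GI}\to0$ whenever the ratios $P_{ij}/p_ip_j$ tend uniformly to one. These are the maximal agreement and constant baseline properties asked of LI in [16].

Our main result holds at every degree, and none of its constants depends on the number of classes. See Appendix C.2 for the proof.

**Theorem 1.** For every $P$, $d\ge1$, $t\in(0,1)$, and $\lambda\ge1$,
$$\big(1-e^{-td/\lambda}\big)\,\mathrm{GI}_\lambda\ \le\ g_2(P,d,t)\ \le\ g(P,d,t)\ \le\ \mathrm{GI}_{d/(1-t)} .$$

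Taking $\lambda=\sqrt{td}$ shows that both $g_2$ and $g$ tend to $\mathrm{GI}$ as $td\to\infty$. Taking $\lambda=d$ and using $\mathrm{GI}_{2d}\le2\,\mathrm{GI}_d$, we get
$$0.393\,\mathrm{GI}_d\ \le\ g_2(P,d,\tfrac12)\ \le\ g(P,d,\tfrac12)\ \le\ 2\,\mathrm{GI}_d\qquad\text{for all }P\text{ and }d.$$
So two layers are optimal up to a universal constant even on sparse graphs.

### 3.2 Accuracy and other losses

A *decomposition* of $P$ is a random pair $(\mu,\nu)\in\Delta^2$ with $\mathbb E\,\mu\nu^{\top}=P$. Define
$$\Phi(P)=\tfrac12\max\ \mathbb E\big[\varphi(\mu)+\varphi(\nu)\big], \tag{3}$$
with the maximum over decompositions. By Carathéodory's theorem, it is attained by a finitely supported pair. Such pairs are exactly the conditional marginals given a variable $W$ that makes $X$ and $Y$ independent. Hence $\Phi(P)=(1-\mathrm{GI})H$ for cross-entropy.

The next theorem needs only a large *average* degree. It is proved in Appendix C.3.

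**Theorem 2.** For cross-entropy and every bounded loss, $R^*(P,d,t)\ge\Phi(P)$ for all $d$ and $t$. Conversely, for every $\varepsilon>0$ there is a two-layer GNN whose risk on every labeled graph with class adjacency matrix $P$ is at most
$$\Phi(P)+\varepsilon+\begin{cases}\dfrac{3C}{2t\bar d}&\text{for cross-entropy,}\\[3mm]\dfrac{2\rho+1}{4\sqrt{t(1-t)\bar d}}&\text{if $\mathcal A$ lies in a Euclidean ball of radius $\rho$.}\end{cases}$$
For classification error, one can take $\rho=1$ for any number of classes.

For cross-entropy, the network is explicit. Let $n_v\in\mathbb N^C$ count the training labels in $N(v)$, and let $\hat\nu_v=n_v/\|n_v\|_1$, with $0/0=0$. The prediction is
$$f_v=\frac12\operatorname{softmax}(-\Lambda\hat\nu_v)+\frac1{2d(v)}\sum_{u\in N(v)}\frac{n_u+\mathbf 1}{\|n_u\|_1+C} \tag{4}$$
for a suitable $C\times C$ matrix $\Lambda$. This is an equal mixture of logistic regression on neighbor labels and two-hop label averaging. Table 1 summarizes the results so far.

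**Table 1:** Exact guarantees as $d\to\infty$.

| Classifiers | Minimax risk | Explained entropy |
|---|---|---|
| Constant predictions | $\varphi(p)$ | $0$ |
| One-layer GNNs | $\Phi_1(P)$ | LI |
| Two-layer GNNs | $\Phi(P)$ | GI |
| All classifiers | $\Phi(P)$ | GI |

### 3.3 Node features

Many GNNs take only features as input. Suppose that the features $x_v\sim Q_{y_v}$ are independent given the labeled graph, as in the synthetic experiments of [16]. Classifiers see all features, and the risk is averaged over them. Let
$$\varphi^Q(\mu)=\inf_c\sum_i\mu_i\,\mathbb E_{x\sim Q_i}\,\ell(c(x),i),$$
where $c$ maps features to predictions. Define $\Phi^Q$ by (3) with $\varphi^Q$ in place of $\varphi$. See Appendix C.4 for the proof of the following.

**Theorem 3.** Assume that the distributions $Q_1,\dots,Q_C$ are linearly independent. For all $d$ and all $t\in[0,1)$, the minimax risk is at least $\Phi^Q(P)$. For every $\varepsilon>0$, there is a two-layer GNN that reads only features and has risk at most $\Phi^Q(P)+\varepsilon+O(\bar d^{-1/2})$, uniformly over labeled graphs with class adjacency matrix $P$.

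### 3.4 Beyond edge-wise characteristics

So far, the adversary has chosen the graph, and only the labels on single edges were constrained. We now fix the graph and allow statistics of whole neighborhoods.

For a tree $T$, let $(\xi_s)_{s\in T}$ be the random walk indexed by $T$. The root is mapped to a node drawn from $\pi$, and each child is mapped to a uniform neighbor of its parent's image. By reversibility, the law does not depend on the root. Let $P_T(y)$ be the law of $(y_{\xi_s})_{s\in T}$. A single edge gives $P$, paths give multi-hop class matrices, and stars give the moments of neighbor histograms within each class.

Let $\mathcal Y$ be the set of labelings $y'$ of the same graph with $\|P_T(y')-P_T(y)\|_2\le\varepsilon$ for all trees on at most $m$ nodes. Put
$$R^*_{m,\varepsilon}(G,y)=\inf_f\max_{y'\in\mathcal Y}R(f;G,y').$$
This is the best guarantee of a classifier designed for this particular graph and these particular statistics. A *GNN with readout* may also use $\pi$-weighted means of states over all nodes.

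**Theorem 4.** Fix $C$, a bounded loss, $t$, $m$, and $\varepsilon>0$. There are $d_0$ and a GNN $f$ with readout such that, for every labeled graph with $\bar d\ge d_0$,
$$R(f;G,y)\le R^*_{m,\varepsilon}(G,y)+\varepsilon .$$

The proof is in Appendix D. The network depends neither on the graph nor on its statistics, so in particular it need not be told $P$.

## 4 Illustrations

**Weak dependence** Take two classes with $p=(\frac12,\frac12)$ and $h_{adj}=\theta$. Let $\psi(s)=1-h_2(\frac{1+s}2)$, where $h_2$ is binary entropy in bits. Wyner's formula [25] gives $\mathrm{CI}/H=2\psi(\sqrt{|\theta|})-\psi(|\theta|)$. Hence
$$\mathrm{LI}=\psi(|\theta|),\qquad \mathrm{GI}=\psi\big(\sqrt{|\theta|}\big).$$
For small $\theta$, GI is of order $\sqrt{\mathrm{LI}}$. At $\theta=0.09$, a value typical of the heterophilous datasets in [16], we get $\mathrm{LI}\approx0.006$ but $\mathrm{GI}\approx0.066$.

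This example also shows that the order $1/\bar d$ in Theorem 2 is optimal. Take $t=\frac12$ and $\theta=\frac1{4d}$. Proposition 2(b) gives $H\cdot\mathrm{GI}\ge\theta/2$. A constant $W$ gives $H\cdot\mathrm{GI}_{2d}\le d\,I(X;Y)\le d\theta^2$. By Theorem 1, $R^*-\Phi\ge\frac1{16d}$.

**Equal LI, different guarantees** Let $\Gamma$ be a simple $k$-regular graph on the $C$ classes, and let $P$ be uniform on its ordered edges. For every such $\Gamma$, we have $h_{adj}=-1/(C-1)$ and $\mathrm{LI}=1-\log k/\log C$, and one layer guarantees accuracy $1/k$. In any decomposition, the supports of $\mu$ and $\nu$ are completely joined in $\Gamma$, so each has size at most $k$.

If $\Gamma$ is a disjoint union of copies of $K_{k,k}$, then both distributions can be uniform on $k$ classes. In this case, no classifier guarantees accuracy above $1/k$.

If $\Gamma$ has no 4-cycle, then $\mu$ or $\nu$ must be a point mass, and the decomposition into stars is optimal. Two layers then guarantee accuracy $\frac12+\frac1{2k}$ as degrees grow. Thus, matrices with identical homophily and LI can have guarantees that differ by an arbitrarily large factor.

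## 5 Conclusion

We have determined what the class adjacency matrix guarantees for node classification on arbitrary graphs of large degree. LI is the exact answer for one layer. GI is the exact answer for two layers and for all classifiers. When statistics of whole neighborhoods are known, a GNN with readout is nearly minimax optimal on each such graph.

**Limitations** Our results are worst-case guarantees, and a particular dataset may be much easier. The exact formulas need many informative neighbors per node. At bounded degree, Theorem 1 is tight up to a constant when $t$ is bounded away from 0 and 1. We leave open the regime where $t\to0$ and $td$ stays bounded.

Computing common information is NP-hard [5], so with many classes one may have to use the bounds in Proposition 2. Theorem 3 assumes class-conditional features, and the constants in Theorem 4 are large. We construct optimal networks but do not analyze gradient training.

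## A Constructing hard instances

For a random labeling $Z$ of a graph $F$, the *Bayes risk* is $\inf_f\mathbb E\,R(f;F,Z)$. The next lemma shows that it suffices to match $P$ in expectation. It holds with or without features.

**Lemma 1.** Let $F$ have minimum degree at least $d$. If the class adjacency matrix of $Z$ has expectation $P$, then $R^*(P,d,t)$ is at least the Bayes risk $B$ of $(F,Z)$.

*Proof.* First assume that $\ell$ is nonnegative and bounded. The laws of $Z$ with expected matrix $P$ form a rational polytope, and $B$ is continuous in the law. We may therefore assume that all probabilities $\Pr(Z=z)$ are rational.

Let $M$ be a large multiple of their denominators. Let $G$ consist of disjoint copies $F_1,\dots,F_M$ of $F$, labeled by independent copies of $Z$. Let $\mathcal E$ be the event that every labeling $z$ is used exactly $M\Pr(Z=z)$ times. This is a most likely vector of multinomial counts, so
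$$\Pr(\mathcal E)\ge(M+1)^{-C^{|V(F)|}}.$$
On $\mathcal E$, the class adjacency matrix of $G$ is exactly $P$.

Fix a classifier $f$ and put
$$L_j=\frac1{1-t}\sum_{v\in F_j\setminus S}\pi_F(v)\,\ell(f_v,y_v).$$
Condition on all observations and on the randomness of $f$. The $L_j$ are then independent and bounded. The conditional mean of $L_j$ is at least $B_j$, defined as the same sum with each loss replaced by $\varphi$ of the posterior law of $y_v$. The $B_j$ are bounded and i.i.d. with mean $B$.

Two applications of Hoeffding's inequality give $\Pr(\frac1M\sum_jL_j<B-\varepsilon)\le2e^{-cM}$, where $c>0$ does not depend on $M$. Since $\Pr(\mathcal E)$ is only polynomially small,
$$\mathbb E\Big[\frac1M\sum_jL_j\,\Big|\,\mathcal E\Big]\ge B-\varepsilon-o(1).$$
The event $\mathcal E$ depends only on the labels. So the left side is an average of $R(f;G,y)$ over labelings with matrix $P$, and the claim follows.

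For cross-entropy, apply this argument to $\ell_\delta(a,i)=-\log\frac{a_i+\delta}{1+C\delta}$. This loss is bounded, and its Bayes risk is at least $B$. Since $\ell\ge\ell_\delta-\log(1+C\delta)$, we may let $\delta\to0$. ∎

## B Analysis of label informativeness

*Proof of Proposition 1.* Let each node choose a uniform neighbor in $S$. If that neighbor has label $j$, the node makes the best prediction for $\mathrm{law}(X\mid Y=j)$. If there is no such neighbor, it makes a fixed prediction of finite loss. By symmetry, the chosen neighbor is uniform in $N(v)$ given that it exists. The risk is therefore at most $\Phi_1(P)+O((1-t)^d)$. Averaging the prediction over the choice gives a one-layer GNN with no larger risk. The same argument gives the upper bound in (b).

For the lower bound in (a), take disjoint copies of $K_{d,d}$. In a fraction $P_{ij}$ of them, label the first side $i$ and the second side $j$. The class adjacency matrix is $P$. The input of a one-layer GNN at a test node is a random function of the common label of its neighbors. Its risk is thus at least $\Phi_1(P)$.

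For the lower bound in (b), take $F=K_{d,D}$ with $D$ large, and set
$$\delta=\frac d{d+D},\qquad P'=\frac{(1-\delta)P^\circ-\delta (P^{\circ})^{\top}}{1-2\delta}.$$
The support of $P^\circ$ is symmetric, so $P'$ is a probability matrix for small $\delta$. Give the small side one common label $j$, drawn from the second marginal of $P'$. Label the large side independently from $P'(\cdot\mid j)$.

The expected node-sampled matrix is $(1-\delta)P'+\delta P'^{\top}=P^\circ$. Even if $j$ is revealed, the Bayes risk is at least $(1-\delta)\Phi_1(P')$. The proof of Lemma 1 applies unchanged to equal node weights. Let $D\to\infty$. ∎

## C Analysis of guaranteed informativeness

### C.1 Proof of Proposition 2

(a) By the chain rule, the bracket in Definition 2 equals
$$I(X;Y)+I(X,Y;W)+(\lambda-1)I(X;Y\mid W).$$
This gives the formula for GI. Also, $I(X,Y;W)+I(X;Y\mid W)\ge I(X;Y,W)\ge I(X;Y)$, with equality for constant $W$. Hence $\mathrm{GI}_2=\mathrm{LI}$. The choice $W=X$ gives $\mathrm{CI}\le H$.

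Clearly, $\mathrm{GI}_\lambda$ is nondecreasing and at most GI. By Carathéodory's theorem, $W$ needs at most $C^2+1$ values, so the minimum is over a compact set of joint laws. Minimizers satisfy $I(X;Y\mid W)\le2H/\lambda$. Any limit point as $\lambda\to\infty$ is therefore feasible for GI, and continuity gives $\mathrm{GI}_\lambda\to\mathrm{GI}$.

(b) Take an optimal decomposition. Then $P-pp^\top=\mathbb E(\mu-p)(\nu-p)^\top$. Pinsker's inequality gives
$$\sum_{i,j}|P_{ij}-p_ip_j|\le\mathbb E\,\|\mu-p\|_1\|\nu-p\|_1\le\mathbb E\big[\mathrm{KL}(\mu\|p)+\mathrm{KL}(\nu\|p)\big]=2H\cdot\mathrm{GI}.$$
The second inequality in (b) follows by comparing the masses that $P$ and $pp^\top$ give to the diagonal.

(c) Use the pair $(p,p)$ with probability $1-\delta$, and decompose the remainder into pairs of point masses. This gives $\Phi(P)\ge(1-\delta)H$. ∎

### C.2 Proof of Theorem 1

We write $Y^k=(Y_1,\dots,Y_k)$, and similarly for $X^k$.

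**Upper bound** Fix $W$ and let $\iota=I(X;Y\mid W)$. We label $K_{d,d}$ in three steps.

1. Draw $(W,X_0)$ with the law of $(W,X)$.
2. Draw $Y_1,\dots,Y_d$ independently from the law of $Y$ given $W$ and $X=X_0$.
3. Draw $X_1,\dots,X_d$ independently from the law of $X_0$ given $(W,Y^d)$.

Let $Z$ put $X^d$ on one side and $Y^d$ on the other. Every triple $(W,X_i,Y_j)$ has the law of $(W,X,Y)$, so the expected class adjacency matrix is $P$.

With $\kappa=I(X_0;Y^d\mid W)$, we have
$$H(Y^d\mid W)=d\big(H(Y\mid W)-\iota\big)+\kappa,\qquad H(X^d\mid Y^d,W)=d\big(H(X\mid W)-\kappa\big).$$
The first identity and subadditivity give $\kappa\le d\iota$. Adding the two identities, we get
$$H(Z\mid W)\ge\sum_vH(Z_v\mid W)-d^2\iota .$$
Consequently, for every set $S$,
$$\sum_{v\notin S}H(Z_v\mid Z_S)\ \ge\ H(Z\mid W)-H(Z_S\mid W)\ \ge\ \sum_{v\notin S}H(Z_v\mid W)-d^2\iota .$$
Average over $S$ and divide by $2d(1-t)$. The Bayes risk is at least
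$$H-\frac12\Big[I(X;W)+I(Y;W)+\frac{d}{1-t}\,\iota\Big].$$
Lemma 1 now gives $g\le\mathrm{GI}_{d/(1-t)}$.

**Lower bound: the network** A *star law* is a law $\sigma$ of $(X,Y_1,\dots,Y_d)$ that is invariant under permutations of the $Y_j$ and has $(X,Y_1)\sim P$. Star laws form a compact convex set. Every graph in Definition 1 gives one: take the labels of a node drawn from $\pi$ and of $d$ distinct random neighbors.

Let $a$ and $b$ be tables that assign a strictly positive vector in $\Delta$ to each multiset of at most $d$ labels. In the first layer, node $v$ computes two vectors.

- $b_v$ is the average of $b(\text{training labels in }U)$ over the $d$-subsets $U$ of $N(v)$.
- $a_v$ is the same average for $a$ over $(d-1)$-subsets, after one blank is removed from the multiset of neighbor states. If there is no blank, $a_v$ is arbitrary.

The output is $\frac12b_v+\frac1{2d(v)}\sum_{u\in N(v)}a_u$. For a test node $v$, removing a blank from $N(u)$ has the same effect as removing $v$. By convexity of the loss and symmetry of a random edge, the risk is at most
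$$\mathcal L(a,b;\sigma)=\tfrac12\,\mathbb E\,\ell\big(b(Y^K),X\big)+\tfrac12\,\mathbb E\,\ell\big(a(Y^{K'}),Y_d\big).$$
Here $K\sim\mathrm{Bin}(d,t)$ and $K'\sim\mathrm{Bin}(d-1,t)$ are independent of the labels.

The function $\mathcal L$ is continuous, convex in $(a,b)$, and linear in $\sigma$. Since $\sigma$ ranges over a compact convex set, Sion's minimax theorem [20] gives $\inf_{a,b}\max_\sigma\mathcal L=\max_\sigma\inf_{a,b}\mathcal L$. So we may fix $\sigma$ before choosing the tables.

**Lower bound: the trade-off** Define
$$\alpha_k=I(X;Y^k),\qquad \beta_k=I(Y_{k+1};Y^k),\qquad\beta_{-1}=0 .$$
By exchangeability, $\beta_k$ is nondecreasing, and posteriors depend only on multisets of labels. Letting the tables approach the posteriors gives
$$\inf_{a,b}\mathcal L=H-\tfrac12\big(\mathbb E\alpha_K+\mathbb E\beta_{K'}\big).$$

Put $s_k=\alpha_k+\beta_{k-1}$ and $J=2H\cdot\mathrm{GI}_\lambda$. For $0\le k<d$, apply Definition 2 to the pair $(X,Y_{k+1})$ with $W=Y^k$:
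$$J\le\alpha_k+\beta_k+\lambda(\alpha_{k+1}-\alpha_k)=\lambda s_{k+1}-(\lambda-1)(\alpha_k+\beta_k)\le\lambda s_{k+1}-(\lambda-1)s_k .$$
Thus $J-s_{k+1}\le(1-1/\lambda)(J-s_k)$. Since $s_0=0$, we get $s_k\ge\big(1-(1-1/\lambda)^k\big)J$. Couple $K$ and $K'$ so that $K-1\le K'$. Then
$$\mathbb E\alpha_K+\mathbb E\beta_{K'}\ \ge\ \mathbb Es_K\ \ge\ \big(1-(1-t/\lambda)^d\big)J\ \ge\ \big(1-e^{-td/\lambda}\big)J .$$
This holds for every $\sigma$, so $g_2\ge(1-e^{-td/\lambda})\,\mathrm{GI}_\lambda$. ∎

### C.3 Proof of Theorem 2

**Lower bound** Draw $(\mu,\nu)$ from an optimal decomposition. Label the nodes of $K_{d,d}$ independently, from $\mu$ on one side and from $\nu$ on the other. The expected matrix is $P$. Even if $(\mu,\nu)$ is revealed, the Bayes risk is $\Phi(P)$. Apply Lemma 1.

For the upper bound, we use duality.

**Lemma 2.** For every $\varepsilon>0$, there are a matrix $\Lambda$ with $\langle\Lambda,P\rangle\le2\Phi(P)+2\varepsilon$ and predictions $b(\nu)$ such that
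$$\ell(b(\nu),i)+\varphi(\nu)\le(\Lambda\nu)_i\qquad\text{for all }\nu\in\Delta\text{ and all }i. \tag{5}$$
For cross-entropy, one can take $b(\nu)=\operatorname{softmax}(-\Lambda\nu)$.

*Proof.* The convex hull of the points $(\mu\nu^\top,\varphi(\mu)+\varphi(\nu))$ is compact. It contains $(P,2\Phi(P))$ but not $(P,2\Phi(P)+2\varepsilon)$. A hyperplane strictly separating the latter point from the hull is therefore the graph of an affine function lying above the hull. On probability matrices, the constant term can be absorbed into the linear part. This gives $\Lambda$ with the stated bound on $\langle\Lambda,P\rangle$ and with $\varphi(\mu)+\varphi(\nu)\le\mu^\top\Lambda\nu$ for all $\mu,\nu$. That is,
$$\max_{\mu\in\Delta}\big[\varphi(\mu)-\mu^\top\Lambda\nu\big]\le-\varphi(\nu).$$
For a bounded loss, the left side equals $\min_{a\in\mathcal A}\max_i[a_i-(\Lambda\nu)_i]$ by the minimax theorem. For cross-entropy, it equals $\log\sum_ie^{-(\Lambda\nu)_i}$. In both cases, (5) follows. ∎

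**Upper bound** The network outputs $\frac12b(\hat\nu_v)+\frac1{2d(v)}\sum_{u\in N(v)}a_u$, with $a_u$ specified below. By convexity and symmetry of a random edge, its risk is at most $\frac12\sum_v\pi(v)(E_v+E_v')$, where
$$E_v=\mathbb E\,\ell(b(\hat\nu_v),y_v),\qquad E'_v=\frac1{d(v)}\sum_{u\in N(v)}\mathbb E\big[\ell(a_v,y_u)\mid u\notin S\big].$$
Let $\nu_v\in\Delta$ be the histogram of all labels in $N(v)$. Then
$$\sum_v\pi(v)(\Lambda\nu_v)_{y_v}=\langle\Lambda,P\rangle. \tag{6}$$
It remains to compare $E_v+E_v'$ with $(\Lambda\nu_v)_{y_v}$. Fix $v$, and write $D=d(v)$, $\nu=\nu_v$, and $K=\|n_v\|_1$.

*Bounded losses.* Let $a_v$ minimize $\langle a,n_v\rangle$ over $\mathcal A$, and let $b(0)\in\mathcal A$ be arbitrary. Put
$$\tilde\nu=\frac{n_v}{tD},\qquad w=\frac K{tD},\qquad \tau=\frac1{\sqrt{t(1-t)D}}.$$
Then $\mathbb E\tilde\nu=\nu$ and $\mathbb Ew=1$. Extend $\varphi$ homogeneously to nonnegative vectors. Every $z\in[0,1]$ satisfies $z\le wz+(1-w)_+$, and $\mathbb E(1-w)_+=\frac12\mathbb E|1-w|\le\tau/2$. Multiplying (5) at $\hat\nu_v$ by $w$, we obtain
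$$E_v\le(\Lambda\nu)_{y_v}-\mathbb E\varphi(\tilde\nu)+\tau/2 .$$

Next, let
$$\zeta=\frac1D\sum_{u\in N(v)}\Big(\frac{\mathbb 1\{u\notin S\}}{1-t}-\frac{\mathbb 1\{u\in S\}}t\Big)e_{y_u}.$$
The summands are independent and centered, and $\mathbb E\|\zeta\|_2^2=\tau^2$. If $a_0$ is the center of the ball containing $\mathcal A$, then
$$E'_v=\mathbb E\langle a_v,\tilde\nu+\zeta\rangle=\mathbb E\varphi(\tilde\nu)+\mathbb E\langle a_v-a_0,\zeta\rangle\le\mathbb E\varphi(\tilde\nu)+\rho\tau .$$
Hence $E_v+E_v'\le(\Lambda\nu)_{y_v}+(\rho+\frac12)\tau$.

*Cross-entropy.* Let $a_v=(n_v+\mathbf 1)/(K+C)$, as in (4). Given $K\ge1$, the vector $\hat\nu_v$ is the histogram of a uniform sample without replacement. So it has mean $\nu$, and
$$H(\nu)-\mathbb E[H(\hat\nu_v)\mid K]=\mathbb E[\mathrm{KL}(\hat\nu_v\|\nu)\mid K]\le\sum_{i:\nu_i>0}\frac{\operatorname{Var}(\hat\nu_{v,i}\mid K)}{\nu_i}\le\frac{C-1}K .$$
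If $K=0$, the loss of $b(0)$ is $\log C\le C-1$, while $(\Lambda\nu)_{y_v}-H(\nu)\ge0$ by (5). In both cases, the conditional loss is at most $(\Lambda\nu)_{y_v}-H(\nu)+2C/(K+1)$. Using $\mathbb E\frac1{\mathrm{Bin}(k,t)+1}\le\frac1{t(k+1)}$, we get
$$E_v\le(\Lambda\nu)_{y_v}-H(\nu)+\frac{2C}{tD}.$$

Now condition on a neighbor $u$ with label $i$ being outside $S$. Then $n_{v,i}\sim\mathrm{Bin}(D\nu_i-1,t)$. By Jensen's inequality and the same binomial bound,
$$\mathbb E\Big[\log\frac{K+C}{n_{v,i}+1}\,\Big|\,u\notin S\Big]\le\log\frac{tD+C}{tD\nu_i}\le-\log\nu_i+\frac C{tD}.$$
Thus $E'_v\le H(\nu)+\frac C{tD}$, and $E_v+E'_v\le(\Lambda\nu)_{y_v}+\frac{3C}{tD}$.

For both kinds of loss, summing over $v$ with (1) and (6) finishes the proof. ∎

### C.4 Proof of Theorem 3

For the lower bound, use the construction of Appendix C.3 with a decomposition optimal for $\varphi^Q$. Given $(\mu,\nu)$, the pairs $(x_v,y_v)$ are independent. The Bayes risk is therefore at least $\Phi^Q(P)$, and Lemma 1 applies.

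For the upper bound, fix $\delta>0$. For cross-entropy, mixing all predictions slightly with the uniform distribution makes the loss bounded and raises it by at most $\delta$. So in all cases we may work with uniformly bounded losses.

Choose rules $c_1,\dots,c_M$ whose vectors $(\mathbb E_{Q_i}\ell(c_j(x),i))_i$ form a $\delta$-net, in the maximum norm, of all such vectors. Their convex hull defines a function $\varphi'\le\varphi^Q+2\delta$. Apply Lemma 2 to this hull with tolerance $\delta$; its proof does not use the range $[0,1]$. We obtain $\Lambda$ with $\langle\Lambda,P\rangle\le2\Phi^Q(P)+6\delta$, together with mixtures $b(\nu)$ of the rules. Taking the admissible weights of least norm makes $b$ measurable.

Let $a(\nu)$ be another mixture, with weights given by a softmax of the negative expected losses of the rules under prior $\nu$. At a small fixed temperature, its expected loss under $\nu$ is at most $\varphi'(\nu)+\delta$. Its weights are Lipschitz in $\nu$.

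By linear independence, there is a bounded map $\chi$ from features to $\mathbb R^C$ with $\mathbb E_{Q_i}\chi=e_i$ for all $i$. Let $\hat\nu_v$ be the Euclidean projection onto $\Delta$ of the mean of $\chi(x_u)$ over $u\in N(v)$. Then $\mathbb E\|\hat\nu_v-\nu_v\|_2=O(d(v)^{-1/2})$. Node $v$ applies to $x_v$ the rule
$$\tfrac12b(\hat\nu_v)+\frac1{2d(v)}\sum_{u\in N(v)}a(\hat\nu_u).$$

Define $E_v$ and $E_v'$ as before. Since $\hat\nu_v$ is independent of $x_v$ and $\varphi'$ is Lipschitz, (5) gives
$$E_v\le(\Lambda\nu_v)_{y_v}-\varphi'(\nu_v)+O(d(v)^{-1/2}).$$
Replacing the weights of $a(\hat\nu_v)$ by the deterministic weights of $a(\nu_v)$ gives
$$E_v'\le\varphi'(\nu_v)+\delta+O(d(v)^{-1/2}).$$
Sum over $v$ using (1) and (6), and take $\delta=\varepsilon/4$. ∎

## D Proof of Theorem 4

Let $\delta=\varepsilon/4$. Below, $T$ ranges over the $M$ trees with at most $m$ nodes, each with a fixed ordering of its nodes. We identify $y_v$ with $e_{y_v}$ and write $\langle z,z'\rangle_\pi=\sum_v\pi(v)\langle z_v,z'_v\rangle$. For $\mu\in\Delta^V$, let $P_T(\mu)=\mathbb E\bigotimes_{s\in T}\mu_{\xi_s}$.

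For $q\in\Delta$, let $a(q)$ minimize $\langle q,a\rangle+\frac\delta C\|a\|_2^2$ over $\mathcal A$. This is the projection of $-Cq/(2\delta)$ onto $\mathcal A$, so it is Lipschitz in $q$. It satisfies $\langle q,a(q)\rangle\le\varphi(q)+\delta$.

**An ideal computation** We first allow access to all labels. For $\mu\in\Delta^V$, define
$$r_T=P_T(y)-P_T(\mu),\qquad r_0=\langle y-\mu,a(\mu)\rangle_\pi,\qquad \mathcal D(\mu)=r_0^2+\sum_T\|r_T\|_2^2 .$$
Let
$$\gamma_T(v)_i=\sum_{s\in T}\mathbb E\Big[\Big\langle r_T,\ \bigotimes_{j<s}\mu_{\xi_j}\otimes e_i\otimes\bigotimes_{j>s}y_{\xi_j}\Big\rangle\ \Big|\ \xi_s=v\Big].$$
Each $\xi_s$ has law $\pi$. Replacing $y$ by $\mu$ one tree node at a time therefore gives $\langle y-\mu,\gamma_T\rangle_\pi=\|r_T\|_2^2$. Probability vectors have Euclidean norm at most one, so $\|\gamma_T(v)\|_2\le m\|r_T\|_2$.

Put $\gamma=r_0\,a(\mu)+\sum_T\gamma_T$ and $B=C+m^2M$. Then $\langle y-\mu,\gamma\rangle_\pi=\mathcal D(\mu)$, and the Cauchy–Schwarz inequality gives $\|\gamma\|_\pi^2\le B\,\mathcal D(\mu)$.

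Start from uniform vectors $\mu^0_v$. Let $\mu^{l+1}$ be the node-wise projection of $\mu^l+\gamma(\mu^l)/B$ onto $\Delta$. Projection does not increase the distance to $y$, so
$$\|y-\mu^{l+1}\|_\pi^2\le\|y-\mu^l\|_\pi^2-\mathcal D(\mu^l)/B .$$
As $\|y-\mu^0\|_\pi\le1$, we get $\sum_l\mathcal D(\mu^l)\le B$. Take $L=\lceil B/\delta^3\rceil$, and call $l<L$ *good* if $\mathcal D(\mu^l)\le\delta^2$. At most a fraction $\delta$ of these indices are not good. The output at $v$ is $\frac1L\sum_{l<L}a(\mu^l_v)$.

**Good iterates are nearly optimal** Let $\mu=\mu^l$ with $l$ good. Its loss satisfies
$$\langle y,a(\mu)\rangle_\pi\le\sum_v\pi(v)\varphi(\mu_v)+2\delta. \tag{7}$$
Draw new labels $y'_v\sim\mu_v$ independently. By independence, every classifier has $\mathbb E\,R(f;G,y')\ge\sum_v\pi(v)\varphi(\mu_v)$. We claim that $y'\in\mathcal Y$ with probability $1-O(1/\bar d)$.

For two independent $T$-indexed walks $\xi$ and $\xi'$,
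$$\mathbb E\|P_T(y')-P_T(\mu)\|_2^2=\mathbb E\Big\langle\bigotimes_s y'_{\xi_s}-\bigotimes_s\mu_{\xi_s},\ \bigotimes_s y'_{\xi'_s}-\bigotimes_s\mu_{\xi'_s}\Big\rangle .$$
The inner product is at most 2. It has conditional mean zero when all visited nodes are distinct. Two positions of one walk coincide with probability at most $1/\bar d$: reveal the path between them except for its last step, and use (1). Positions in different walks coincide with probability at most $\max_v\pi(v)\le1/\bar d$. Hence the expectation is at most $4m^2/\bar d$.

Since $\|r_T\|_2\le\delta$, Markov's inequality proves the claim. Losses are at most one, so
$$\sum_v\pi(v)\varphi(\mu_v)\le R^*_{m,\varepsilon}(G,y)+O(1/\bar d).$$
Together with (7), this bounds the loss of the ideal output by $R^*_{m,\varepsilon}(G,y)+3\delta+O(1/\bar d)$.

**Using only training labels** Root $T$ at $s$, and let each $z^j$ be either $y$ or $\mu$. The conditional expectations in $\gamma_T$ are obtained from the tensor messages
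$$\mathsf m_j(v)=\frac1{d(v)}\sum_{u\in N(v)}z^j_u\otimes\bigotimes_{k\text{ child of }j}\mathsf m_k(u).$$
The quantities $P_T$ and $r_0$ are $\pi$-means of similar expressions. So the ideal computation consists of a fixed number of neighbor means, readouts, and node-wise maps that are Lipschitz on bounded sets. Labels enter only through means of terms $y_u\otimes h_u$, where $h$ is an earlier state.

Our GNN runs this computation with $y_u$ replaced by $\hat y_u=y_u\mathbb 1\{u\in S\}/t$. All its states are bounded by constants independent of $(G,y)$. We show by induction that each state $\hat h$ and its ideal version $h$ satisfy $\mathbb E\|\hat h-h\|_\pi^2=O(1/\bar d)$.

Node-wise maps preserve this bound. So does the neighbor mean $A$, which is a contraction for $\|\cdot\|_\pi$. For the steps involving labels, write
$$A(\hat y\otimes\hat h)-A(y\otimes h)=A\big(\hat y\otimes(\hat h-h)\big)+A\big((\hat y-y)\otimes h\big).$$
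The first term has norm at most $\|\hat h-h\|_\pi/t$. In the second, $h$ is deterministic. Its value at $v$ is thus a mean of $d(v)$ independent, centered, bounded terms. By (1), its expected squared norm is $O(1/\bar d)$. Readouts are covered too, since a $\pi$-mean equals the $\pi$-mean of the neighbor means.

Conditioning on $v\notin S$ increases the expected error at $v$ by a factor of at most $1/(1-t)$. The risk of the GNN is therefore at most
$$R^*_{m,\varepsilon}(G,y)+3\delta+O(\bar d^{-1/2}),$$
with a constant independent of $(G,y)$. This proves the theorem for sufficiently large $d_0$. ∎

## E Additional related work

Altenburger and Ugander [1] observed that two-hop neighbors can be similar without homophily, and Zhu et al. [26] recommended two-hop aggregation for heterophilous graphs. Theorem 2 shows that combining this signal with the one-hop signal is minimax optimal. Message passing was previously shown to be optimal among local classifiers in sparse contextual block models [2], where the role of depth is studied in [3].

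Complete bipartite graphs are known to maximize weighted homomorphism counts among regular bipartite graphs [7, 13] and regular triangle-free graphs [19]. These results are the closest combinatorial relatives of Theorem 1. They control the total entropy of a labeling. Our bounds concern the loss of local classifiers at a given training rate, on graphs that may contain triangles.

Several tools in our proofs come from earlier work. Conditioning on a few variables to weaken dependence is the idea behind correlation rounding [4, 17]. The labeling in Appendix C.2 uses the conditionally independent copies familiar from entropy proofs of Sidorenko's inequality [22]. Lemma 2 combines Witsenhausen's convex view of common information [24] with the duality between generalized entropy and robust prediction [9]. The iteration in Appendix D adapts the boosting arguments used for regularity, multicalibration, and outcome indistinguishability [6, 8, 12, 23]. In our setting, the tests depend on the unknown labels themselves and are evaluated by message passing.
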